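# A Short Proof of the Descent Lemma for SVGD in the Population Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Salim, Sun and Richtárik showed that, under Talagrand's inequality T1, Stein Variational Gradient Descent (SVGD) with infinitely many particles decreases the Kullback–Leibler (KL) divergence for an explicit constant step size. We prove their theorem by integrating one pointwise inequality, without differential calculus on the space of measures. The proof covers both of their step size conditions and improves their constant. The printed statement needs two corrections, and we show by examples that neither can be omitted. A second use of the same inequality removes T1 altogether and gives a step size with no explicit dependence on the dimension.

## 1 Introduction

Many Bayesian computations come down to drawing samples from a distribution
$$\pi(x)\propto \exp(-F(x)),\qquad x\in\mathcal X:=\mathbb R^d,$$
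where $F$ is smooth, possibly nonconvex, and $e^{-F}$ is integrable. A sampler can often be analyzed through a *descent lemma*, which quantifies how much one iteration lowers the KL divergence to $\pi$. Convergence and complexity then follow by summation.

### 1.1 Stein Variational Gradient Descent (SVGD)

SVGD (Q. Liu & Wang, 2016) moves particles along a vector field chosen in a reproducing kernel Hilbert space. Its population limit applies the same update to a density. Our subject is the descent lemma of Salim et al. (2022, Theorem 3.2) for this limit, whose step size is fixed before the algorithm is run.

### 1.2 Related works

Q. Liu (2017, Theorem 3.3) compared consecutive iterates by a change of variables and a log-determinant estimate; see also Pinder et al. (2020). We borrow this idea. His step size depends on the current iterate, and his restriction on the Jacobian and his constant do not cover the range of parameters in Salim et al. (2022).

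Korba et al. (2020) used calculus in the Wasserstein space, assuming that the Kernelized Stein Discrepancy (KSD) stays bounded along the iterations. Salim et al. (2022) deduced that boundedness from T1. Sun et al. (2023) treated less smooth potentials, differentiating the KL divergence twice along a curve of densities by Jacobi's formula.

Recently, Z. Liu et al. (2027) dispensed with T1 by bounding the KSD in terms of the KL divergence, under a one-sided smoothness assumption. For a large initial divergence $\mathcal F_0$, the constant step size in their Theorem 1 has order $\mathcal F_0^{-1}$. That statement therefore does not contain the theorem of Salim et al., which allows order $\mathcal F_0^{-1/2}$.

#### 1.2.1 Comparison to Salim et al. (2022)

Most of the work in the original proof goes into a Taylor inequality for the KL divergence. Its proof, sketched there after Korba et al. (2020), involves:

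- joining consecutive iterates by a curve of pushforwards under diffeomorphisms;
- identifying the velocity field of this curve through a theorem of optimal transport;
- computing the first and second derivatives of the KL divergence along the curve;
- bounding the second derivative through the inverse maps and their Jacobians.

None of these steps is needed here. We compare the two log-density ratios at a point and at its image, bound the difference, and integrate. No density is differentiated and there is no integration by parts.

The determinant bound that makes this work over the whole range of step sizes is known (Rump, 2018), and the case we need is proved in one line. The short remaining step, which controls the KSD by T1 and concludes by induction, is the idea of Salim et al. We reprove it.

### 1.3 Contributions

- We give a complete elementary proof of the descent lemma (Theorem 3.2), with $\alpha$ in place of $\alpha^2$ in the constant.
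- We show that the two corrections made to the printed statement are necessary.
- As a by-product, we bound the KSD by $O(1+\sqrt{\mathrm{KL}})$, with no functional inequality and no dimensional factor (Proposition 3.3). To our knowledge this bound is new. It is not used to prove Theorem 3.2.

### 1.4 Paper structure

Section 2 fixes the setting, Section 3 states the results, and Section 4 derives convergence and complexity. Appendices A and B contain the entire proof of the main theorem. The other appendices treat the by-product and the counterexamples.

## 2 Background and Notation

### 2.1 Notation

We write $Jg$ for the Jacobian of a vector field $g$, and $\operatorname{div} g=\operatorname{tr}Jg$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The image of $\mu$ under $T$ is $T\#\mu$, and $\mathbb E_\mu f=\int f\,d\mu$. A measure and its Lebesgue density share the same symbol. We set
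$$\mathcal F(\mu):=\mathrm{KL}(\mu|\pi)=\mathbb E_\mu\log\frac{\mu}{\pi}\in[0,\infty],$$
with value $\infty$ if $\mu$ has no density.

### 2.2 Optimal transport

Assumptions 2.1–2.3 are those of Salim et al. (2022).

**Assumption 2.1.** $F$ is twice differentiable and its Hessian satisfies $\|H_F\|_{\rm op}\le L$.

Integrability of $e^{-F}$ forces $L>0$. The function $\|\nabla F\|$ is $L$-Lipschitz, and
$$F(x-v)-F(x)\le-\langle\nabla F(x),v\rangle+\tfrac L2\|v\|^2. \tag{1}$$

Let $W_1(\mu,\pi)$ be the infimum of $\mathbb E\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\pi$.

**Assumption 2.2 (T1).** There is $\lambda>0$ such that $W_1(\mu,\pi)\le\sqrt{2\mathcal F(\mu)/\lambda}$ for every $\mu$ with a finite first moment.

Integrating $f(X)-f(Y)$ over couplings gives, for every $L$-Lipschitz $f$,
$$|\mathbb E_\mu f-\mathbb E_\pi f|\le L\sqrt{2\mathcal F(\mu)/\lambda}. \tag{2}$$

The moment requirement is automatic when $\mathcal F(\mu)<\infty$. Indeed, T1 implies $\mathbb E_\pi e^{\beta\|x\|^2}<\infty$ for some $\beta>0$ (Villani, 2008, Theorem 22.10), and Jensen's inequality gives
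$$\beta\,\mathbb E_\mu\|x\|^2\le\mathcal F(\mu)+\log\mathbb E_\pi e^{\beta\|x\|^2}. \tag{3}$$

### 2.3 Reproducing Kernel Hilbert Space

Let $k$ be a kernel with Hilbert space $\mathcal H_0$ and feature map $\Phi(x)=k(\cdot,x)$. Put $\mathcal H=\mathcal H_0^d$.

**Assumption 2.3.** $\Phi$ is $C^1$, and there is $B>0$ with $\|\Phi(x)\|_{\mathcal H_0}\le B$ and $\|\nabla\Phi(x)\|_{\mathcal H}\le B$ for all $x$.

For $g\in\mathcal H$ we have $g_i(x)=\langle g_i,\Phi(x)\rangle_{\mathcal H_0}$ and $\partial_jg_i(x)=\langle g_i,\partial_j\Phi(x)\rangle_{\mathcal H_0}$. By Cauchy–Schwarz,
$$\|g(x)\|\le B\|g\|_{\mathcal H},\qquad \|Jg(x)\|_{\rm HS}\le B\|g\|_{\mathcal H}. \tag{4}$$

### 2.4 Stein Variational Gradient Descent

With step size $\gamma>0$, the population iteration is
$$\mu_{n+1}=(I-\gamma h_{\mu_n})\#\mu_n,\qquad h_\mu:=\mathbb E_\mu[\Phi\nabla F-\nabla\Phi]\in\mathcal H,$$
and $\mathrm{KSD}(\mu|\pi):=\|h_\mu\|_{\mathcal H}$. The field $h_\mu$ is defined whenever $\mathbb E_\mu\|\nabla F\|<\infty$.

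Let $\mathcal Ag:=\langle\nabla F,g\rangle-\operatorname{div}g$ be the Stein operator. The reproducing identities above and the triangle inequality give, for $g\in\mathcal H$,
$$\mathbb E_\mu\mathcal Ag=\langle h_\mu,g\rangle_{\mathcal H},\qquad \|h_\mu\|_{\mathcal H}\le B\,(1+\mathbb E_\mu\|\nabla F\|). \tag{5}$$

Throughout, $\mathcal F_0:=\mathcal F(\mu_0)$ is finite, since otherwise no positive step size meets the conditions below.

## 3 Analysis of SVGD

### 3.1 A fundamental inequality

The following inequality involves neither the kernel nor T1. It is proved in Appendix A.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and $\mathcal F(\mu)<\infty$. Let $g:\mathcal X\to\mathcal X$ be differentiable, with $\|Jg\|_{\rm HS}\le s<1$ everywhere. If $\mathcal Ag-\frac L2\|g\|^2$ is bounded below by a $\mu$-integrable function, then*
$$\mathcal F\big((I-g)\#\mu\big)\le\mathcal F(\mu)-\mathbb E_\mu\Big[\mathcal Ag-\frac L2\|g\|^2\Big]+\frac{s^2}{2(1-s)}. \tag{6}$$

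### 3.2 Main result

Let $x_\star$ be any stationary point of $F$. The two step size conditions of Salim et al. use the constants
$$M_1:=1+\|\nabla F(0)\|+L\,\mathbb E_\pi\|x\|+L\sqrt{2\mathcal F_0/\lambda},$$
$$M_2:=1+2L\sqrt{2\mathcal F_0/\lambda}+L\,\mathbb E_{\mu_0}\|x-x_\star\|.$$

**Theorem 3.2 (Descent lemma).** *Suppose that Assumptions 2.1, 2.2 and 2.3 hold. Fix $\alpha>1$ and $M\in\{M_1,M_2\}$, and put $K:=B^2(\alpha+L)$. If*
$$\gamma\le\frac{\alpha-1}{\alpha B^2M} \tag{7}$$
*and $\gamma K\le2$, then for every $n\ge0$,*
$$\mathcal F(\mu_{n+1})\le\mathcal F(\mu_n)-\gamma\Big(1-\frac{\gamma K}{2}\Big)\mathrm{KSD}^2(\mu_n|\pi). \tag{8}$$

The proof, in Appendix B, takes $g=\gamma h_{\mu_n}$ in (6).

**Relation to the printed statement.** Salim et al. print (8) with $K=B(\alpha^2+L)$ and assume only (7). Two corrections are needed.

1. The factor $B$ must be $B^2$, which is what their own estimates produce.
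2. The coefficient $1-\gamma K/2$ must be nonnegative. Their induction uses this to obtain $\mathcal F(\mu_n)\le\mathcal F_0$, and all their corollaries assume it.

Appendix D shows that the statement is false if either correction is omitted. Both already appear in the restatement by Shi & Mackey (2023, Lemma 5).

Since $\alpha<\alpha^2$, Theorem 3.2 has a weaker hypothesis and a stronger conclusion than the corrected statement, in which $K=B^2(\alpha^2+L)$. For $B\le1$ it also gives the printed inequality verbatim whenever the printed coefficient is nonnegative.

### 3.3 Removing T1

In optimization, one bounds the gradient of a smooth nonnegative function by noting that a descent step cannot make the function negative. We apply this to (6), with a gradient step for $F$ in one fixed direction.

**Proposition 3.3.** *Suppose that Assumptions 2.1 and 2.3 hold and $\mathcal F(\mu)<\infty$. Then for every unit vector $e$,*
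$$\mathbb E_\mu\langle\nabla F,e\rangle^2\le L\big(1+\sqrt{2\mathcal F(\mu)}\big)^2. \tag{9}$$
*Moreover,*
$$\mathrm{KSD}(\mu|\pi)\le B\big(1+\sqrt L+\sqrt{2L\mathcal F(\mu)}\big). \tag{10}$$

Estimate (9) is an entropic counterpart of the known sub-Gaussianity of $\nabla F$ under $\pi$ (Negrea, 2022; Altschuler & Chewi, 2024). The point of (10) is that the KSD is controlled by the largest directional second moment of $\nabla F$, so there is no need to sum over $d$ directions.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.3 alone, Theorem 3.2 holds with $M$ replaced by*
$$M_3:=1+\sqrt L+\sqrt{2L\mathcal F_0}.$$
*If T1 does hold and $d\ge2$, then $M_3\le\min(M_1,M_2)$.*

Both results are proved in Appendix C.

## 4 Convergence and Complexity

The deductions in this section follow Salim et al. (2022). Assume the hypotheses of Theorem 3.2 or of Theorem 3.4, with $\theta:=1-\gamma K/2>0$. Summing (8) gives
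$$\mathcal F(\mu_n)\le\mathcal F_0,\qquad\sum_{n\ge0}\|h_{\mu_n}\|_{\mathcal H}^2\le\frac{\mathcal F_0}{\gamma\theta}. \tag{11}$$

### 4.1 Convergence

**Corollary 4.1.** *Suppose that $\mathrm{KSD}(\mu|\pi)=0$ only for $\mu=\pi$. Then $\mu_n\to\pi$ weakly. Under T1, also $W_1(\mu_n,\pi)\to0$.*

*Proof.* Sublevel sets of $\mathcal F$ are weakly compact (Dupuis & Ellis, 1997, Lemma 1.4.3). Let $\nu$ be the limit of a subsequence, so that $\mathcal F(\nu)\le\mathcal F_0$.

For $g\in\mathcal H$, the function $\mathcal Ag$ is continuous, and $\sup_n\mathbb E_{\mu_n}(\mathcal Ag)^2<\infty$ by (4) and (9). Hence $\mathbb E_{\mu_n}\mathcal Ag\to\mathbb E_\nu\mathcal Ag$ along the subsequence. By (5) and (11) the limit is zero. Thus $h_\nu=0$ and $\nu=\pi$.

Under T1, (3) bounds the second moments of the $\mu_n$, which upgrades weak convergence to convergence in $W_1$. ∎

### 4.2 Complexity

**Corollary 4.2.** *The mixture $\bar\mu_n=\frac1n\sum_{j<n}\mu_j$ satisfies $\mathrm{KSD}^2(\bar\mu_n|\pi)\le\mathcal F_0/(n\gamma\theta)$. In particular, for $\alpha=2$ and $\gamma^{-1}=B^2\max(2+L,2M)$, we have $\mathrm{KSD}^2(\bar\mu_n|\pi)\le\varepsilon$ once*
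$$n\ge 2B^2\max(2+L,2M)\,\mathcal F_0/\varepsilon .$$

*Proof.* The map $\mu\mapsto h_\mu$ is affine and the squared norm is convex, so (11) gives the first claim. The stated step size satisfies (7) and gives $\theta\ge1/2$. ∎

Salim et al. take $\mu_0=\mathcal N(x_\star,I/L)$ and work in the regime $\mathcal F_0=\tilde O(d)$, $B=O(1)$. With $M=M_2$, the leading term in $d$ is their $\tilde O\big(Ld^{3/2}/(\sqrt\lambda\,\varepsilon)\big)$. With $M=M_3$ it becomes $\tilde O\big(\sqrt L\,d^{3/2}/\varepsilon\big)$.

## 5 Conclusion

The descent lemma for population SVGD follows from a change of variables, the smoothness of $F$, the series of the logarithm and a bound on the KSD over a sublevel set of the KL divergence. T1 serves only to supply that bound, and Proposition 3.1 can supply it instead. The argument requires $\mathcal F_0<\infty$, so it does not apply directly to finitely many particles.

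# Appendix

## A Proof of Proposition 3.1

Put $T=I-g$ and $\nu=T\#\mu$. Fix $x$ and let $A=Jg(x)$. For $j\ge2$ we have $|\operatorname{tr}A^j|\le\|A\|_{\rm HS}\|A^{j-1}\|_{\rm HS}\le s^j$. Since $I-A=\exp(-\sum_{j\ge1}A^j/j)$, its determinant is positive and
$$-\log\det JT(x)=\sum_{j\ge1}\frac{\operatorname{tr}A^j}{j}\le\operatorname{div}g(x)+\frac{s^2}{2(1-s)}. \tag{12}$$

The map $T$ is injective, because $\|T(x)-T(y)\|\ge(1-s)\|x-y\|$. The change of variables formula for injective differentiable maps (Rudin, 1987, Theorem 7.26) reads $\int_{T(\mathcal X)}f=\int(f\circ T)\,|\det JT|$ for measurable $f\ge0$. It shows that $\nu$ has a density with $\nu(T(x))=\mu(x)/\det JT(x)$. Therefore, for $\mu$-almost every $x$,
$$
\begin{aligned}
\log\frac{\nu}{\pi}(T(x))-\log\frac\mu\pi(x)
&=F(T(x))-F(x)-\log\det JT(x)\\
&\le-\mathcal Ag(x)+\frac L2\|g(x)\|^2+\frac{s^2}{2(1-s)},
\end{aligned}
$$
by (1) and (12). The $\mu$-integral of the left side is $\mathcal F(\nu)-\mathcal F(\mu)$. The right side is bounded above by an integrable function, so integration gives (6). ∎

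## B Proof of Theorem 3.2

Suppose that $\mathcal F(\mu_n)\le\mathcal F_0$, as is the case for $n=0$. Write $h=h_{\mu_n}$ and $r=\sqrt{2\mathcal F_0/\lambda}$. Applying (2) to $f=\|\nabla F\|$, first for $\mu_n$ and then for $\mu_0$, gives
$$\mathbb E_{\mu_n}\|\nabla F\|\le\mathbb E_\pi\|\nabla F\|+Lr\le\mathbb E_{\mu_0}\|\nabla F\|+2Lr.$$
The middle expression is at most $M_1-1$, since $\|\nabla F(x)\|\le\|\nabla F(0)\|+L\|x\|$. The last is at most $M_2-1$, since $\|\nabla F(x)\|\le L\|x-x_\star\|$. By (5),
$$\|h\|_{\mathcal H}\le BM. \tag{13}$$

Take $g=\gamma h$ and $s=\gamma B\|h\|_{\mathcal H}$. By (7) and (13), $s\le1-1/\alpha$. By (4), both $\|g\|$ and $\|Jg\|_{\rm HS}$ are at most $s$. Thus $\mathcal Ag$ is $\mu_n$-integrable, with mean $\gamma\|h\|_{\mathcal H}^2$ by (5). Proposition 3.1 yields
$$\mathcal F(\mu_{n+1})\le\mathcal F(\mu_n)-\gamma\|h\|_{\mathcal H}^2+\frac{L+\alpha}{2}\,s^2,$$
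which is (8). As $\gamma K\le2$, it follows that $\mathcal F(\mu_{n+1})\le\mathcal F_0$, and the induction continues. ∎

## C Proofs of Proposition 3.3 and Theorem 3.4

**Proof of (9).** Fix $s\in(0,1)$, and set $t=s(2-s)$ and $g=\frac sL\langle\nabla F,e\rangle e$. Then $Jg=\frac sL\,e(H_Fe)^{\top}$, so $\|Jg\|_{\rm HS}\le s$ and $\operatorname{div}g\le s$. Hence
$$\mathcal Ag-\frac L2\|g\|^2\ge\frac t{2L}\langle\nabla F,e\rangle^2-s\ge-s.$$
Proposition 3.1 applies, and the left side of (6) is nonnegative. Therefore
$$\frac t{2L}\,\mathbb E_\mu\langle\nabla F,e\rangle^2\le\mathcal F(\mu)+s+\frac{s^2}{2(1-s)}=\mathcal F(\mu)+\frac t{2(1-s)}.$$
Since $s\le t$, we obtain
$$\mathbb E_\mu\langle\nabla F,e\rangle^2\le L\Big(\frac{2\mathcal F(\mu)}t+\frac1{1-t}\Big).$$
As $s$ varies, $t$ covers $(0,1)$, and taking the infimum gives (9). In particular, $h_\mu$ is defined.

**Proof of (10).** Let $\sigma^2$ be the right side of (9). For a scalar function $f\in L^2(\mu)$, Cauchy–Schwarz gives
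$$\|\mathbb E_\mu[f\nabla F]\|^2=\sup_{\|e\|=1}\big(\mathbb E_\mu[f\langle\nabla F,e\rangle]\big)^2\le\sigma^2\,\mathbb E_\mu f^2.$$
Let $(f_j)$ be an orthonormal basis of $\mathcal H_0$, which is separable because $\Phi$ is continuous. Using Parseval's identity twice,
$$\|\mathbb E_\mu[\Phi\nabla F]\|_{\mathcal H}^2=\sum_j\|\mathbb E_\mu[f_j\nabla F]\|^2\le\sigma^2\,\mathbb E_\mu\sum_jf_j^2=\sigma^2\,\mathbb E_\mu\|\Phi\|_{\mathcal H_0}^2\le\sigma^2B^2.$$
Together with $\|\mathbb E_\mu\nabla\Phi\|_{\mathcal H}\le B$, this proves (10). ∎

**Proof of Theorem 3.4.** Appendix B uses T1 only to obtain (13). For $M=M_3$, that bound follows from (10). This proves the first claim.

Now assume T1 and $d\ge2$. For a constant field $v$, T1 and (6) give
$$\tfrac\lambda2\|v\|^2\le\mathcal F((I-v)\#\pi)\le\|v\|\,\mathbb E_\pi\|\nabla F\|+\tfrac L2\|v\|^2.$$
Letting $\|v\|\to\infty$ shows that $\lambda\le L$. Put $m_a=\|\nabla F(a)\|+L\,\mathbb E_\pi\|x-a\|$. Then, using (2) for the second inequality,
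$$M_1\ge1+m_0+\sqrt{2L\mathcal F_0},\qquad M_2\ge1+m_{x_\star}+\sqrt{2L\mathcal F_0}.$$

It remains to show $m_a\ge\sqrt L$. For $\delta>0$ let $\rho=(\delta+\|x-a\|^2)^{1/2}$ and $w=(x-a)/\rho$. Then $\|w\|\le1$, $Jw$ is bounded, and $\operatorname{div}w\ge(d-1)/\rho$. Taking $\mu=\pi$ and $g=-tw$ in (6) and letting $t\downarrow0$ gives $\mathbb E_\pi\mathcal Aw\ge0$. With Jensen's inequality,
$$\frac{d-1}{\mathbb E_\pi\rho}\le\mathbb E_\pi\operatorname{div}w\le\mathbb E_\pi\|\nabla F\|\le m_a.$$
As $\delta\downarrow0$, we have $\mathbb E_\pi\rho\to\mathbb E_\pi\|x-a\|\le m_a/L$. Hence $m_a^2\ge L(d-1)\ge L$. ∎

## D Necessity of the Two Corrections

Take $d=1$, $\alpha=2$ and $F(x)=Lx^2/2$, so that T1 holds with $\lambda=L$ (Talagrand, 1996). Let $k(x,y)=\psi(x)\psi(y)$, where $\psi$ is a nonzero $C^1$ function with $|\psi|,|\psi'|\le B$. Assumption 2.3 holds, and
$$h_\mu=c(\mu)\psi,\qquad\mathrm{KSD}(\mu|\pi)=|c(\mu)|,\qquad c(\mu):=\mathbb E_\mu[Lx\psi-\psi'].$$

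**The factor $B^2$.** Let $L=1$, $\psi\equiv B=6$ and $\mu_0=\mathcal N(1,1)$. Then $\mu_1=\mathcal N(1-36\gamma,1)$, so
$$\mathcal F(\mu_1)-\mathcal F(\mu_0)=-36\gamma(1-18\gamma).$$
The printed constant $B(\alpha^2+L)=30$ would bound this by $-36\gamma(1-15\gamma)$. That fails for every $\gamma>0$.

**The condition $\gamma K\le2$.** Let $B=1$ and $L=\ell^2$, with $\ell$ large. Let $\mu_0$ be the law of $U/\ell$, where $U$ has mean $1$ and a fixed continuous density supported in $[0,2]$. Then $\mathcal F_0$ is finite and independent of $\ell$, so $M_1,M_2=O(\ell)$. For a small fixed $a\in(0,1)$, the step $\gamma=a/\ell$ satisfies (7) for both constants.

Fix a $C^1$ function $\chi$ with $\chi(x)=x$ on $[-1,1]$, $|\chi|\le2$ and $|\chi'|\le1$. Let $\psi=\frac12-q\chi$, where $q\in[0,\frac14]$. Uniformly in $q$, we have $c(\mu_0)=\ell/2+O(1)$, so $\mu_1$ is supported within $O(1/\ell)$ of $-a/4$. For large $\ell$ its support lies in $[-1,-a/8]$, where $\psi\ge\frac12$. Therefore
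$$c(\mu_1)\le-a\ell^2/16+1/4.$$

On $[-1,1]$ the second update is affine, with slope $1+\gamma q\,c(\mu_1)$. This slope is continuous in $q$, equals $1$ at $q=0$, and is negative at $q=\frac14$ for large $\ell$. It thus vanishes for some $q$. For that $q$, the measure $\mu_2$ is a Dirac mass and $\mathcal F(\mu_2)=\infty$. So (8) cannot hold at both $n=0$ and $n=1$, whatever the finite constant $K$.

**Separating kernels.** Both failures persist if the KSD is required to vanish only at $\pi$. Replace $k$ by
$$k_\eta(x,y)=(1-\eta)k(x,y)+\eta e^{-(x-y)^2/2},\qquad 0<\eta<1,$$
which satisfies Assumption 2.3 with the same $B$. The squared KSD is linear in the kernel. If it vanishes for $k_\eta$, then the Gaussian convolution of the distribution $Lx\mu+\mu'$ vanishes. Taking Fourier transforms gives $Lx\mu+\mu'=0$, that is, $\mu=\pi$.

As $\eta\to0$, the first two update maps converge uniformly to those above, and the KSDs of $\mu_0$ and $\mu_1$ converge. Since $\mathcal F$ is weakly lower semicontinuous, the inequality at $n=0$ still fails in the first example for small $\eta$. In the second example, the sum of the inequalities at $n=0$ and $n=1$ still fails. ∎
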